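# A GENERALIZED MAXIMUM PRINCIPLE WITHOUT PERTURBATION OF THE CONTROL, AND A SHARP LOG-LOG CONDITION FOR ITS EXACT FORM

Claude

*Autonomous unpublished manuscript*

Volin /1/ obtained a generalized maximum principle (g.m.p.) for generalized solutions (g.s.) of control problems with bounded state variables. His conditions are written at auxiliary controls close to the given ones. For data uniformly $C^1$ in the state and constraints continuous in time, his theorem is shown here to be the case $K=0$ of a family of conditions. For $K>0$ these conditions pass to the given controls themselves, with an explicit tolerance in the maximum condition and a Fritz John normalization of the endpoint multipliers. No constraint qualification is needed. The new condition also holds for classical solutions, where Volin's can fail, and it rejects a nonoptimal control that his accepts. For a single control it is the strongest necessary condition in this class of problems that uses only first variations. Suppose in addition that the derivatives are Hölder continuous and that the linearized system can enter the state constraints at a rate $\kappa$ with $\int_0^1\log\log(e/\kappa)<\infty$. Then the condition yields an exact maximum principle, nondegenerate at the initial point, with a locally finite measure. For dynamics measurable in time this log-log condition is sharp.

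## 1. Mathematical Programming Problem

Let $(U,d)$ be a complete metric space and $T=[0,1]$. Consider the constraints $F_0(v)=0$, $F(v)\le 0$, where $F_0:U\to\mathbb R^q$ and $F:U\to L_2(T;\mathbb R^p)$ are continuous.

We tighten the inequality by a continuous map $\rho:U\to L_2(T;\mathbb R^p)$, $\rho\ge0$, and let the amount of tightening vary. On $Z=U\times[0,\infty)$, with points $z=(v,\theta)$ and metric $D=d+|\cdot|$, put

$$G(z)=F(v)+\theta\rho(v),\qquad R(z)=|F_0(v)|^2+\|G(z)^+\|^2,\qquad J_\alpha=\Psi-\alpha R. \tag{1.1}$$

Here $\Psi:Z\to\mathbb R$ is continuous, bounded above, and Lipschitz in $\theta$ with constant $\eta\ge0$.

We use Ekeland's principle /2/ in the following form. If $J$ is continuous on a complete metric space and $\sup J\le J(z_0)+\beta^2$, $\beta>0$, then there is $\tilde z$ with $J(\tilde z)\ge J(z_0)$, $D(\tilde z,z_0)\le\beta$, and $J(z)\le J(\tilde z)+\beta D(z,\tilde z)$ for all $z$.

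**Theorem 1.** Let $\alpha>0$, $0<\beta<\frac12$, and $z_0=(u_0,\theta_0)$ with $\frac12\le\theta_0\le\frac32$. Suppose that $\sup J_{\alpha/2}\le J_\alpha(z_0)+\beta^2$. Then there is $\tilde z=(\tilde u,\tilde\theta)$, $0<\tilde\theta<2$, such that, with $\mu=2\alpha G(\tilde z)^+$,

$$D(\tilde z,z_0)\le\beta,\qquad J_\alpha(z)\le J_\alpha(\tilde z)+\beta D(z,\tilde z)\quad(z\in Z), \tag{1.2}$$

$$\alpha R(\tilde z)\le2\beta^2,\qquad \langle\mu,\rho(\tilde u)\rangle\le\beta+\eta. \tag{1.3}$$

**Proof.** Since $J_\alpha\le J_{\alpha/2}$, Ekeland's principle gives (1.2) and $J_\alpha(\tilde z)\ge J_\alpha(z_0)$. Hence $0<\tilde\theta<2$ and
$$\tfrac\alpha2R(\tilde z)=J_{\alpha/2}(\tilde z)-J_\alpha(\tilde z)\le\beta^2 .$$
Decreasing $\tilde\theta$ by $\tau>0$ increases $-\alpha R$ by $\tau\langle\mu,\rho(\tilde u)\rangle+o(\tau)$ and decreases $\Psi$ by at most $\eta\tau$. So (1.2) gives the last inequality. ∎

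The quadratic penalty is that of /1/. The additional information is the last inequality of (1.3), which measures the displacement with the multiplier as a weight. Obtaining a bound by varying a monotone parameter is an idea of Struwe /3/. Tightened constraints are familiar from inner approximation methods /4/.

## 2. Optimal Control Problem

The problem is

$$I(u)=\varphi_0(x_u(1))\to\sup,\qquad \dot x_u=f(x_u,u(t),t),\quad x_u(0)=x^0\in\mathbb R^n, \tag{2.1}$$

$$\varphi(x_u(1))=0\in\mathbb R^q,\qquad g_i(x_u(t),t)\le0\quad(t\in T,\ i=1,\dots,p). \tag{2.2}$$

The set $U$ consists of all measurable $u:T\to V$. The following is assumed throughout.

- $V$ is a Borel subset of a complete separable metric space, and $f$ is Lebesgue⊗Borel measurable in $(t,u)$.
- $|f|\le C(1+|x|)$, so that all trajectories lie in a closed ball $B$.
- On $B$ the $x$-derivatives of $f,\varphi_0,\varphi,g$ exist, are bounded, and have modulus of continuity $C\omega$, uniformly in $(u,t)$. Without loss of generality $\omega$ is continuous, concave and nondecreasing, $\omega(0)=0$, and $\omega(r)\ge r$ on $[0,1]$.
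- $g$ and $g_x$ are continuous on $B\times T$.

Second derivatives and continuity in $u$ are not required. Put $\Omega(r)=\int_0^{|r|}\omega$. By concavity, $r\omega(r)\le2\Omega(r)$ for $r\ge0$.

Let
$$\delta(t;v,u)=\operatorname{mes}\{r\le t:v(r)\ne u(r)\},\qquad d(v,u)=\delta(1;v,u).$$
The space $(U,d)$ is complete /2/, and Gronwall's inequality gives $|x_v(t)-x_u(t)|\le C\delta(t;v,u)$.

Put $R_0(u)=|\varphi(x_u(1))|^2+\int_T|g(x_u,t)^+|^2dt$. Let $\bar I$ be the supremum of $\limsup I(u^k)$ over sequences with $R_0(u^k)\to0$. Such a sequence is a *g.s.* if $I(u^k)\to\bar I$.

Let $I_*$ be the supremum of $I$ over feasible controls, that is, those satisfying (2.2). A sequence of feasible controls with $I(u^k)\to I_*$ is a *feasible maximizing sequence* (f.m.s.). A *classical solution* is a constant f.m.s. It may happen that $I_*<\bar I$.

Multipliers are triples $\lambda_0\ge0$, $\lambda\in\mathbb R^q$, $\mu\in C(T;\mathbb R^p_+)$. We write $|\mu|=\sum\mu_i$ and $\nu=\lambda_0+|\lambda|$, and a prime denotes transposition. Along a control $u$ define

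$$\dot\psi_u'=-\psi_u'f_x+\mu'g_x,\qquad \psi_u(1)'=\lambda_0\varphi_{0x}+\lambda'\varphi_x, \tag{2.3}$$

$$H_u(a,t)=\psi_u(t)'f(x_u(t),a,t),\qquad \Delta_u(t)=\sup_{a\in V}H_u(a,t)-H_u(u(t),t).$$

By the measurable projection and selection theorems, $\Delta_u$ is measurable. Moreover, a measurable function that bounds $H_u(v(t),t)$ from above a.e. for each $v\in U$ also bounds $\sup_aH_u(a,t)$ a.e.

For a continuous function $\delta:T\to[0,1]$ put

$$b(t)=\int_t^1\omega(\delta)|\mu|\,dr,\qquad Q=\int_T\delta\,\omega(\delta)|\mu|\,dt. \tag{2.4}$$

An index $k$ on $\nu,\Delta,b,Q$ refers to the $k$-th multipliers and to $\delta_k$.

**Condition (M).** A sequence $\{u^k\}$ satisfies (M) if there are a constant $C_1\ge0$, multipliers with $\lambda_0^k+|\lambda^k|=1$, and functions $\delta_k$ such that

$$\int_T\big(\Delta^k_{u^k}-C_1b_k\big)^+dt\to0,\qquad Q_k\to0,\qquad \sum_i\int_T\mu_i^k|g_i(x_{u^k},t)|\,dt\to0. \tag{2.5}$$

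All data in (M) are evaluated along the given controls, and $\mu^k$ takes no part in the normalization. In particular $\lambda_0^k=1$ when there are no endpoint equalities.

If $\omega(r)=r^\gamma$, Hölder's inequality shows that (2.5) implies, for some $\varepsilon_k\to0$,

$$\int_T\Big(\Delta^k_{u^k}(t)-\varepsilon_k\,m_k(t)^{1/(1+\gamma)}\Big)^+dt\le\varepsilon_k,\qquad m_k(t)=\int_t^1|\mu^k|\,dr. \tag{2.6}$$

Thus for Lipschitz derivatives the tolerance at time $t$ is a vanishing multiple of the square root of the multiplier mass remaining after $t$.

**Theorem 2** (g.m.p.). Let $\{u^k\}$ be a g.s. and $K\ge0$, or let it be an f.m.s. and $K>0$. Then there are controls $\tilde u^k$, numbers $\varepsilon_k\to0$ and multipliers with $\nu_k\ge1$ such that, for $\delta_k=\delta(\cdot;\tilde u^k,u^k)$ and $\tilde x^k=x_{\tilde u^k}$,

$$\Delta^k_{\tilde u^k}(t)\le\varepsilon_k+2Kb_k(t)\quad\text{a.e.}, \tag{2.7}$$

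$$d(\tilde u^k,u^k)+KQ_k\to0, \tag{2.8}$$

$$|\lambda^k|\,|\varphi(\tilde x^k(1))|+\sum_i\int_T\mu_i^k|g_i(\tilde x^k,t)|\,dt\to0, \tag{2.9}$$

$$\mu^k_i(t)=0\quad\text{if}\quad g_i(\tilde x^k(t),t)<-2K\Omega(\delta_k(t)). \tag{2.10}$$

For a g.s., $\lambda_0^k=1$. If $K>0$, the sequence $\{u^k\}$ itself satisfies (M), with these $\delta_k$ and these multipliers divided by $\nu_k$.

For $K=0$ and bounded $V\subset\mathbb R^m$, relations (2.7)–(2.10) give the conclusion of Theorem 2 of /1/. The new content is the case $K>0$, and Example 2 below shows that it does not follow from that conclusion.

Sequential optimality conditions have since been developed for control problems by Sumin and Trushina /5/ and by Moreira and de Oliveira /6/, and in Banach spaces in /7,8/. As far as I know, for nonlinear problems without constraint qualifications such results either use auxiliary nearby points or compare the residual with the total size of the multipliers. Condition (M) does neither.

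The proof uses the Lagrangian
$$\Lambda(v)=\lambda_0I(v)+\lambda'\varphi(x_v(1))-\int_T\mu'g(x_v,t)\,dt.$$
If $\dot y=f_x(x_u,u,t)y+w$ and $y(0)=0$, then (2.3) gives

$$\psi_u(1)'y(1)-\int_T\mu'g_xy\,dt=\int_T\psi_u'w\,dt. \tag{2.11}$$

**Lemma.** There is a constant $C_0$, depending only on the data, such that for all multipliers and all $u,v\in U$, with $\delta=\delta(\cdot;v,u)$ in (2.4) and $d=\delta(1)$,

$$\Big|\Lambda(v)-\Lambda(u)-\int_T[H_u(v,t)-H_u(u,t)]\,dt\Big|\le C_0\big(\nu\, d\,\omega(d)+Q\big), \tag{2.12}$$

$$|H_v(a,t)-H_u(a,t)|\le C_0\big(\nu\,\omega(d)+b(t)\big)\qquad(a\in V). \tag{2.13}$$

**Proof.** Put $A_u=f_x(x_u,u,t)$, and let $y$ correspond to $w=f(x_u,v,t)-f(x_u,u,t)$. The function $e=x_v-x_u-y$ satisfies
$$\dot e=A_ue+\big[f(x_v,v,t)-f(x_u,v,t)-A_u(x_v-x_u)\big].$$
The bracket is bounded by $C\delta\omega(\delta)$ where $v=u$, and by $C\delta$ elsewhere. Since $\delta$ is nondecreasing and $\delta\le\omega(\delta)$, we get $|e(t)|\le C\delta(t)\omega(\delta(t))$. Taylor's formula for $\varphi_0,\varphi,g$ and (2.11) now give (2.12).

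Let $X_u(r,t)$ be the transition matrix of $A_u$. Then

$$\psi_u(t)'=\psi_u(1)'X_u(1,t)-\int_t^1\mu(r)'g_x(x_u(r),r)X_u(r,t)\,dr. \tag{2.14}$$

For $r\ge t$,
$$|X_v(r,t)-X_u(r,t)|\le C\int_t^r|A_v-A_u|\le C\omega(\delta(r)).$$
Hence $|\psi_v(t)-\psi_u(t)|\le C(\nu\omega(d)+b(t))$. The remaining part of $H_v-H_u$ is at most $C\delta(t)\big(\nu+\int_t^1|\mu|\big)$, which has the same bound. ∎

**Proof of Theorem 2.** It suffices to consider large $k$. In (1.1) take $F(v)=g(x_v,\cdot)$ and
$$\rho_i(v)=K\Omega(\delta(\cdot;v,u^k)),\qquad i=1,\dots,p.$$

*Step 1: a g.s.* Take $\Psi=I$, $\eta=0$ and $F_0(v)=\varphi(x_v(1))$. Put $S(\alpha)=\sup_U(I-\alpha R_0)\ge\bar I$. Since $I$ is bounded, near-maximizers of $I-\alpha R_0$ satisfy $R_0\to0$ as $\alpha\to\infty$. Hence $S(\alpha)\to\bar I$.

Choose $\alpha_k\to\infty$ with $\alpha_kR_0(u^k)\to0$. We have $R(v,\theta)\ge R_0(v)$ and $R(u^k,1)=R_0(u^k)$, so
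$$\sup J_{\alpha_k/2}-J_{\alpha_k}(u^k,1)\le S(\alpha_k/2)-I(u^k)+\alpha_kR_0(u^k)\to0 .$$
Theorem 1 therefore applies with $z_0=(u^k,1)$ and some $\beta_k\to0$. It yields $\tilde u^k,\tilde\theta_k,\mu^k$. Put
$$\lambda_0^k=1,\qquad \lambda^k=-2\alpha_k\varphi(\tilde x^k(1)),\qquad \varepsilon_k=\beta_k,\qquad \chi=\varphi_0-\alpha_k|\varphi|^2 .$$

*Step 2: an f.m.s.* Choose $\eta=\eta_k\to0$ with $0<\eta<\frac14$ and $I(u^k)\ge I_*-\eta^2/2$. Take $F_0=0$. The endpoint conditions are treated by a device going back to Clarke /9/. Put
$$P(x)=\Big(\big[(I_*+\eta^2/2-\varphi_0(x))^+\big]^2+|\varphi(x)|^2\Big)^{1/2}.$$
On the closed set $Z_0=\{z:G(z)\le0\}$ we have $P(x_v(1))>0$, by the definition of $I_*$. At $(u^k,1)\in Z_0$ this value is at most $\eta^2$.

Ekeland's principle gives $z_0=(u_0,\theta_0)\in Z_0$, within distance $\eta$ of $(u^k,1)$, at which
$$\Psi(z)=-P(x_v(1))-\eta D(z,z_0)$$
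attains its maximum over $Z_0$. Moreover $\Psi(z_0)\ge-\eta^2$. We claim that

$$\sup_Z J_\alpha\to\Psi(z_0)\qquad(\alpha\to\infty). \tag{2.15}$$

Otherwise there are $c>0$ and $z_j=(v_j,\theta_j)$ with $J_j(z_j)\ge\Psi(z_0)+c$. Then $\eta D(z_j,z_0)+jR(z_j)\le\eta^2$. Consider the extended trajectories
$$\xi_v=\big(x_v,\ \delta(\cdot;v,u^k),\ \delta(\cdot;v,u_0)\big).$$
They solve a control system that is Lipschitz in the state, say with constant $L$. Along a subsequence, $\theta_j\to\theta^*\ge\frac12$ and $\xi_{v_j}\to\xi^*=(x^*,\delta^*,\delta^{**})$ uniformly. Since $R(z_j)\to0$,
$$g_i(x^*(t),t)+\theta^*K\Omega(\delta^*(t))\le0\qquad(t\in T).$$

Fix $\theta\in(0,\theta^*)$. We construct $v$ with $(v,\theta)\in Z_0$ and $\xi_v(1)$ as close to $\xi^*(1)$ as we please. A similar concatenation is used in /10/.

Let $a$ be the last zero of $\delta^*$. On $[0,a]$ we have $\xi^*=\xi_{u^k}$, and we put $v=u^k$ there. If $a<1$, take $1=a_0>a_1>\dots\to a$. Since $K>0$, on $[a_{l+1},a_l]$ the last inequality becomes strict when $\theta^*$ is replaced by $\theta$. It therefore persists for states within some distance $e_l>0$ of $\xi^*(t)$. We may take $e_{l+1}\le e_l/2$ and $e_0$ arbitrarily small.

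On $(a_{l+1},a_l]$ put $v=v_{j(l)}$, where $\sup|\xi_{v_{j(l)}}-\xi^*|\le e^{-L}e_l/4$. On this interval
$$|\xi_v(t)-\xi^*(t)|\le e^{L(t-a_{l+1})}\Big(|\xi_v(a_{l+1})-\xi^*(a_{l+1})|+\tfrac12e^{-L}e_l\Big).$$
The error tends to zero as $t\downarrow a$. Iterating, we get $|\xi_v-\xi^*|\le\frac12\sum_{i\ge l}e_i\le e_l$ on $[a_{l+1},a_l]$, which completes the construction.

Now $\Psi(v,\theta)$ is a continuous function of $(\xi_v(1),\theta)$. For $\theta$ near $\theta^*$ and small $e_0$ it exceeds $\Psi(z_0)$. This contradiction proves (2.15).

Choose $\beta\in(0,\eta]$ so small that $P(x_v(1))>0$ whenever $d(v,u_0)\le\beta$. By (2.15), Theorem 1 applies for large $\alpha=\alpha_k$ and yields $\tilde u^k,\tilde\theta_k,\mu^k$. Put $\chi=-P$, $\varepsilon_k=2\eta$ and, at the point $\tilde x^k(1)$,
$$\lambda_0^k=(I_*+\eta^2/2-\varphi_0)^+/P,\qquad \lambda^k=-\varphi/P .$$
Then $(\lambda_0^k)^2+|\lambda^k|^2=1$, so $\nu_k\ge1$.

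*Step 3: relations (2.7)–(2.10).* Omit the index $k$. In both cases $d(\tilde u,u)\le\varepsilon$, and $\chi$ is $C^1$ near $\tilde x(1)$, with derivative $\lambda_0\varphi_{0x}+\lambda'\varphi_x$ at that point. By (1.2), $\tilde u$ maximizes
$$\chi(x_v(1))-\alpha\|G(v,\tilde\theta)^+\|^2-\varepsilon d(v,\tilde u).$$

Fix $v\in U$, and put $w=f(\tilde x,v,\cdot)-f(\tilde x,\tilde u,\cdot)$ and $\zeta=1_{v\ne u}-1_{\tilde u\ne u}$. Let $t$ be a Lebesgue point of both, and replace $\tilde u$ by $v$ on $[t,t+\tau]$. For $r\ge t+\tau$ the state changes by $\tau X_{\tilde u}(r,t)w(t)+o(\tau)$, and $\delta$ changes by $\tau\zeta(t)+o(\tau)$. On $[t,t+\tau]$ both changes are $O(\tau)$. Dividing the resulting inequality by $\tau$ and letting $\tau\to0$, we obtain

$$H_{\tilde u}(v(t),t)-H_{\tilde u}(\tilde u(t),t)\le\varepsilon+K\tilde\theta\, b(t)\,\zeta(t)\quad\text{a.e.} \tag{2.16}$$

This gives (2.7). By (1.3), $KQ\le2\langle\mu,\rho(\tilde u)\rangle\le2\varepsilon$, which gives (2.8). Relation (2.10) follows from $\mu=2\alpha G(\tilde z)^+$.

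Since $\mu_i|g_i|\le\mu_iG_i^++2\mu_i\rho_i$, the integral in (2.9) tends to zero by (1.3). The first term of (2.9) is at most $2\alpha R(\tilde z)$ for a g.s., and at most $Cd(\tilde u,u)$ for an f.m.s.

We shall also need

$$\int_T\mu'g(x_u,t)^+dt\to0. \tag{2.17}$$

For an f.m.s. the integral vanishes. For a g.s. it is at most $2(\alpha R(\tilde z))^{1/2}(\alpha R_0(u))^{1/2}$.

*Step 4: return to the given controls.* Let $K>0$, so that $Q\to0$. Put
$$h(t)=H_{\tilde u}(\tilde u(t),t)-H_{\tilde u}(u(t),t).$$
Taking $v=u$ in (2.16) gives $h\ge-\varepsilon$. By (2.12) with base control $\tilde u$, and then by (2.8) and (2.9),
$$\int_Th\,dt=\Lambda(\tilde u)-\Lambda(u)+o(\nu)=\int_T\mu'g(x_u,t)\,dt+o(\nu).$$
Together with $h\ge-\varepsilon$ and (2.17), this yields
$$\int_Th^+dt+\sum_i\int_T\mu_i|g_i(x_u,t)|\,dt=o(\nu).$$
Finally, (2.13) and (2.7) give
$$\Delta_u\le\varepsilon+h^++2C_0\nu\,\omega(d(\tilde u,u))+2(K+C_0)\,b .$$
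Dividing by $\nu\ge1$ we obtain (2.5) with $C_1=2(K+C_0)$. ∎

In all the examples below $x^0=0$ and there are no endpoint equalities.

**Example 1.** For classical solutions the restriction $K>0$ is necessary. Consider
$$x_2(1)\to\sup,\qquad \dot x_1=u,\quad \dot x_2=u^2,\quad |u|\le1,\quad \pm x_1\le0 .$$
The only feasible control is $u=0$. With $\lambda_0=1$ we have $\Delta_v\ge1-v^2$ for every $v$ and $\mu$. So Volin's conditions fail at this classical solution, although (M) holds.

The tolerance in (M) cannot be omitted either. For $x(1)\to\sup$, $\dot x=u$, $|u|\le1$, $x^2\le0$, the solution $u=0$ has $\Delta_u\equiv1$ for $\lambda_0=1$ and every $\mu$.

## 3. Exact Maximum Principle

The limit form of the g.m.p. in /1/ (Theorem 3 there) is obtained by dividing by the total size of the multipliers. If $x^0$ lies on the boundary of the state constraints, an atom at $t=0$ satisfies the resulting conditions for every feasible control. The exponent in (2.6) is less than one, and this permits a different passage to the limit.

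Fix a feasible control $u$ and put $x=x_u$. A *variation starting at $s$* is a solution of $\dot y=f_x(x,u,t)y+w$, $y(0)=0$, where $w$ is measurable, $w=0$ on $[0,s]$, and
$$w(t)\in\overline{\operatorname{co}}\,f(x(t),V,t)-f(x(t),u(t),t).$$

**Condition (L).** There is $t_*\in(0,1]$ such that every interval $(0,\epsilon)\subset(0,t_*)$ contains a segment $[s_1,s_2]$, $s_1<s_2$, with the following property. For some nondecreasing $\kappa:(0,1]\to(0,1]$, which may depend on the segment and which satisfies

$$\int_0^1\log\log\frac e{\kappa(\tau)}\,d\tau<\infty, \tag{3.1}$$

each $s\in[s_1,s_2]$ admits a variation starting at $s$ with

$$g_i(x(t),t)+g_{ix}(x(t),t)\,y(t)\le-\kappa(t-s)\qquad(s<t\le t_*,\ i=1,\dots,p). \tag{3.2}$$

**Theorem 3.** Let $\omega(r)=r^\gamma$, $0<\gamma\le1$. Let $u$ be a classical solution, or any feasible control whose constant sequence satisfies (M), and assume (L). Then there are $\lambda_0\ge0$, $\lambda\in\mathbb R^q$ and nonnegative measures $\mu_i$ on $(0,1]$, finite on compact subsets and concentrated on $\{t:g_i(x(t),t)=0\}$, such that

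$$\lambda_0+|\lambda|+\sum_i\mu_i([t_*,1])>0, \tag{3.3}$$

$$\psi(t)'f(x(t),u(t),t)=\max_{a\in V}\psi(t)'f(x(t),a,t)\quad\text{a.e.}, \tag{3.4}$$

where

$$\psi(t)'=(\lambda_0\varphi_{0x}+\lambda'\varphi_x)X_u(1,t)-\sum_i\int_{(t,1]}g_{ix}(x(r),r)X_u(r,t)\,d\mu_i(r). \tag{3.5}$$

If $t_*=1$, one can take $\lambda_0+|\lambda|=1$.

**Proof.** Take the multipliers of (M) and put
$$\sigma=\frac1{1+\gamma},\qquad N_k=1+m_k(t_*),\qquad M_k(t)=\frac{1+m_k(t)}{N_k}.$$
Each $M_k$ is bounded and nonincreasing, and $M_k\ge1$ on $[0,t_*]$.

Fix a segment $[s_1,s_2]$ from (L), and substitute into (2.11) the variation starting at $s\in[s_1,s_2]$. Variations are uniformly bounded, and $\psi_u'w\le\Delta_u$. So (3.2), (2.5) and (2.6) give
$$\int_s^{t_*}\kappa(t-s)|\mu^k|\,dt\le CN_k+\int_s^1\Delta^k_u\,dt\le CN_k+Cm_k(s)^\sigma .$$
Since $\kappa\le1$ and $N_k\ge1$, there is a constant $C_2\ge1$, independent of $k$, such that

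$$\kappa(\tau)M_k(s+\tau)\le C_2M_k(s)^\sigma\qquad(s_1\le s<s+\tau\le s_2). \tag{3.6}$$

We iterate (3.6) in the manner of Domar's proof /11/ of the Levinson log-log theorem. Fix $c\in(1,1/\sigma)$. For $j\ge0$ the set
$$\{\tau\in(0,1]:\ \log(C_2/\kappa(\tau))>(1-\sigma c)c^j\}$$
is empty or is an interval with left end $0$. Let $\tau_j$ be its length plus $2^{-j}$. A point $\tau$ belongs to at most $C(1+\log\log(e/\kappa(\tau)))$ of these sets. Hence $\sum\tau_j<\infty$ by (3.1).

Choose $j_0$ with $\sum_{j\ge j_0}\tau_j\le s_2-s_1$. Suppose that $j\ge j_0$, that $s_1\le t-\tau_j<t\le s_2$, and that $\log M_k(t)\ge c^j$. Then (3.6) gives
$$\sigma\log M_k(t-\tau_j)\ge c^j-(1-\sigma c)c^j=\sigma c^{j+1}.$$
If $\log M_k(s_2)\ge c^{j_0}$, this step can be repeated indefinitely inside $[s_1,s_2]$, which contradicts the boundedness of $M_k$. Thus $\log M_k(s_2)<c^{j_0}$ for all $k$.

Since $s_2$ may be arbitrarily small, the measures $\mu^kdt/N_k$ are bounded on every compact subset of $(0,1]$. Along a subsequence they converge vaguely on $(0,1]$ to some $\mu$, and $(\lambda^k_0,\lambda^k)/N_k\to(\lambda_0,\lambda)$.

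Vague convergence cannot lose mass on the compact set $[t_*,1]$, so the left side of (3.3) is at least $1$. If $t_*=1$, then $N_k=1$ and $\lambda_0+|\lambda|=1$. The last relation of (2.5) gives $\int|g_i|\,d\mu_i=0$.

By (2.14), the adjoint functions divided by $N_k$ converge to (3.5) at each $t\in(0,1)$ that is not an atom of $\mu$. By (2.6), $N_k^{-1}\int_s^1\Delta_u^k\,dt\to0$ for every $s>0$. Fatou's lemma gives (3.4). ∎

The theorem also applies to limits of g.s. when $V$ is compact and $f,f_x$ are continuous in $u$. The relaxed problem then satisfies our assumptions, and its trajectories are uniform limits of ordinary ones /12/. So every relaxed limit point of a g.s. is a classical solution of the relaxed problem, and (L) is to be imposed at that point.

Nondegenerate maximum principles go back to A. Ya. and V. A. Dubovitskii /13/. They are proved in /14–16/ under first order inward pointing conditions, and in /17/ for constraints of higher finite order. Some of these works admit nonsmooth data or treat degeneracy at the right end, which is not done here.

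In (L), a first order inward direction corresponds to $\kappa(\tau)=c\tau$, and one of order $l$ to $\kappa(\tau)=c\tau^l$. Rates as flat as $\exp(-\exp\tau^{-1/2})$ are allowed, and no uniformity is required as $s\to0$. Only the linearization along the process under test is involved, and no higher derivatives are needed.

**Example 2.** Consider
$$x_1(1)\to\sup,\qquad \dot x_1=x_2,\quad\dot x_2=u_1,\quad\dot x_3=u_2,\quad u\in[0,1]^2,\quad 2x_2x_3-x_1\le0 .$$
The control $u=0$ gives the least possible value, while every constant control $(c,0)$, $0<c\le1$, is feasible and better.

Nevertheless $u=0$ satisfies Volin's g.m.p. Take $\tilde u=(0,1_{[0,\epsilon]})$ with $\epsilon\to0$. Then $\tilde x=(0,0,\min(t,\epsilon))$ and $g=0$. With $\lambda_0=1$ and $\mu=(2/\epsilon)e^{2(1-t)/\epsilon}$ we get $\psi_1=e^{2(1-t)/\epsilon}$, $\psi_3=0$ and
$$\psi_2(t)=\int_t^1\psi_1(r)\big(1-4\min(r/\epsilon,1)\big)\,dr .$$
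The integrand is positive for $r<\epsilon/4$ and negative afterwards, and $\int_0^1e^{-2r}(1-4r)\,dr=(5e^{-2}-1)/2<0$. So $\psi_2\le0$, and (2.7)–(2.10) hold with $K=0$ and with zero residual in (2.7).

On the other hand, (L) holds at $u=0$ with $t_*=1$ and $\kappa=\tau^2/2$. If (M) held, Theorem 3 would give $\lambda_0=1$, $\psi_1\ge1$ and $\psi_2\ge1-t$, contrary to (3.4). So (M) rejects $u=0$.

**Example 3.** The measure in Theorem 3 need not be finite. This is seen in Dubovitskii's example of degeneracy (see /18/):
$$-x_2(1)\to\sup,\qquad\dot x_1=tu,\quad\dot x_2=u,\quad|u|\le1,\quad -x_1\le0 .$$
The control $u=0$ is optimal, since $x_2(1)=x_1(1)+\int_T x_1t^{-2}dt$. Condition (3.4) reads $t\,\mu((t,1])=\lambda_0$, which has no nontrivial solution with $\mu$ finite on $(0,1]$. But (L) holds with $t_*=1$ and $\kappa=\tau^2/2$, and Theorem 3 gives $\lambda_0=1$, $\mu((t,1])=1/t$.

The next theorem shows that (3.1) is sharp. Note that a power of $\tau$ multiplying $\kappa$ does not affect the convergence of that integral.

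**Theorem 4.** Let $\kappa:(0,1]\to(0,1]$ be nondecreasing, and let the integral (3.1) diverge. Then there is a measurable $E\subset T$ such that the problem

$$x_2(1)\to\sup,\quad \dot x_1=1_{T\setminus E}(t)\,x_2,\quad\dot x_2=1_E(t)\,u,\quad 0\le u\le1,\quad x_2^2-x_1\le0 \tag{3.7}$$

has the following properties.

(a) At $u=0$, inequality (3.2) can be met for every $s\in[0,1)$, with $t_*=1$ and with $(\tau/12)^6\kappa(\tau)$ in place of $\kappa(\tau)$.

(b) The control $u=0$ is a classical solution.

(c) The only $\lambda_0\ge0$ and locally finite $\mu\ge0$ on $(0,1]$ satisfying (3.4), (3.5) at $u=0$ are $\lambda_0=0$, $\mu=0$.

**Proof.** For $j\ge1$ put
$$r_j=\kappa\big(\min(1,12\cdot2^{-j})\big)^{1/2},\qquad \eta_j=8^{-j}r_j,\qquad E_j=\bigcup_{l=0}^{2^j-1}\big[\,l2^{-j},\ l2^{-j}+\eta_j\big).$$
Then $r_j\downarrow0$, $\eta_{j+1}\le\eta_j/8$, and $\operatorname{mes}\bigcup_{i\ge j}E_i\le r_j$. Let $E$ be the set of points $t$ for which the largest $j$ with $t\in E_j$ exists and is even.

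(a) In a dyadic interval of length $2^{-j}$ the set $E_j$ has measure $\eta_j$, while $\bigcup_{i>j}E_i$ has measure at most $\sum_{i>j}2^{i-j}\eta_i\le\eta_j/3$. Applying this also to the two halves of the interval, we see that both $E$ and its complement have measure at least $\eta_{j+1}$ in it.

Take the variation generated by the control value $1$ after time $s$. Choose $j$ with $3\cdot2^{-j}\le t-s<6\cdot2^{-j}$. Then $[s,t]$ contains two adjacent dyadic intervals of length $2^{-j}$. Hence
$$y_1(t)\ge\eta_{j+1}^2\ge\big((t-s)/12\big)^6\kappa(t-s).$$

(b) Let $x$ be a feasible trajectory. Then $x_2$ is nondecreasing and $x_2^2\le x_1\le x_2\le1$. If $E$ or its complement has measure at most $r$ in $[a,a']$, then

$$x_2(a')^2\le x_2(a)+r. \tag{3.8}$$

Indeed, $x_2(a')\le x_2(a)+r$ in the first case, and $x_1(a')\le x_1(a)+r$ in the second. In particular, if $x_2(a)\le2\varrho$ with $r\le\varrho\le1$, then $x_2(a')\le2\sqrt\varrho$.

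Suppose that $x_2(1)>0$. For large $j$ let $t_j$ be the first time at which $x_2=2r_j$. The endpoints of the intervals forming $E_1,\dots,E_{j-1}$ divide $[t_j,t_{j-1}]$ into
$$n_j\le2^{j+1}(t_{j-1}-t_j)+2j$$
pieces. On each piece (3.8) applies with $r=r_j$. Hence $r_{j-1}\le r_j^{\,2^{-n_j}}$, that is,
$$\ell_j-\ell_{j-1}\le n_j,\qquad \ell_j=\log_2\log(1/r_j).$$
It follows that $\sum2^{-j}(\ell_j-\ell_{j-1})<\infty$. The differences are nonnegative, so changing the order of summation gives $\sum2^{-j}\ell_j<\infty$.

Since $\kappa(\tau)\ge r_j^2$ for $\tau\ge12\cdot2^{-j}$, the integral (3.1) then converges. This contradiction shows that $x_2(1)=0$ on every feasible trajectory.

(c) By (3.5),
$$\psi_2(t)=\lambda_0+\int_{(t,1]}\operatorname{mes}([t,r]\setminus E)\,d\mu(r).$$
By (3.4), $\psi_2\le0$ a.e. on $E$. Both $E$ and its complement have positive measure in every interval, so $\lambda_0=0$ and $\mu=0$. ∎

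Hölder continuity in Theorem 3 cannot be replaced by mere continuity. Consider $x_2(1)\to\sup$, $\dot x_1=x_2$, $\dot x_2=u\in[0,1]$, with the constraint
$$\frac{|x_2|}{\log(e^2/|x_2|)}-x_1\le0,$$
which is $C^1$ for $|x_2|\le2$. Feasible trajectories satisfy $0\le x_1\le x_2$, and hence $\dot x_1\le x_1\log(e^2/x_1)$. By Osgood's lemma $x\equiv0$. Condition (L) holds with $\kappa=\tau^2/2$, but (3.4) again forces $\lambda_0=0$ and $\mu=0$.

## 4. Converse Theorem

For $v\in U$ let $y_v$ be the variation with $w=f(x_u,v,t)-f(x_u,u,t)$. Consider two problems that satisfy the assumptions of Section 2 with the same $V,\omega,p,q$, possibly with different state dimensions. Call them *tangent at $u$* if they have the same values of $\varphi_0,\varphi,g$ along $u$, and the same first variations
$$\varphi_{0x}y_v(1),\qquad \varphi_xy_v(1),\qquad g_xy_v(t)\qquad(v\in U,\ t\in T).$$

**Theorem 5.** The constant sequence formed by a feasible control $u$ satisfies (M) if and only if $u$ is a classical solution of some problem tangent at $u$ to (2.1), (2.2).

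**Proof.** Apply (2.11) to controls that equal $v$ on a measurable set and $u$ elsewhere. This shows that, for given multipliers, $\Delta_u$ is determined by the first variations. So (M) is the same condition for tangent problems, and the "if" part follows from Theorem 2.

Now assume (M). Passing to a subsequence, let $(\lambda_0^k,\lambda^k)\to(\lambda_0,\lambda)$. Put $\hat\lambda=\lambda/|\lambda|$, or $\hat\lambda=0$ if $\lambda=0$, and fix $K>2(C_0+C_1)$. Add a state variable $z$ with $\dot z=1_{v\ne u(t)}$, $z(0)=0$, and replace $\varphi_0,\varphi,g_i$ by
$$\varphi_0-K\Omega(z),\qquad\varphi-K\Omega(z)\hat\lambda,\qquad g_i+K\Omega(z).$$
Since $\Omega$ and its derivative vanish at $0$, the new problem is tangent to the old one at $u$.

Let $v\ne u$ be feasible in the new problem. Then $z=\delta(\cdot;v,u)$ and $z(1)>0$. By (2.5), Fubini's theorem and the inequality $z\omega(\delta_k)\le z\omega(z)+\delta_k\omega(\delta_k)$,
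$$\int_{\{v\ne u\}}\Delta_u^k\,dt\le o(1)+C_1\int_Tz\,\omega(\delta_k)|\mu^k|\,dt\le o(1)+2C_1\int_T\Omega(z)|\mu^k|\,dt .$$
So (2.12) gives
$$\Lambda_k(v)-\Lambda_k(u)\le o(1)+2C_0\Omega(z(1))+K\int_T\Omega(z)|\mu^k|\,dt .$$
On the other hand, the new constraints and the last relation of (2.5) give
$$\Lambda_k(v)-\Lambda_k(u)\ge\lambda_0\big(I(v)-I(u)\big)+K|\lambda|\,\Omega(z(1))+K\int_T\Omega(z)|\mu^k|\,dt+o(1).$$
Comparing these and using $\lambda_0+|\lambda|=1$, we find
$$\lambda_0\big[I(v)-K\Omega(z(1))-I(u)\big]\le(2C_0-K)\,\Omega(z(1))<0 .$$
Thus $v$ is strictly worse than $u$ in the new problem. ∎

Consequently, any necessary condition for classical solutions that is valid throughout this class of problems, and that involves only the values and first variations at $u$, follows from (M).
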